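\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A functional delta method at high levels and sharp sample size thresholds for simultaneous inference on moment-based statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous inference on Cohen's $d$, skewness or kurtosis of a random field is calibrated with the Gaussian limit given by the functional delta method. For $N$ Gaussian fields and a statistic normalized at each point, we determine the probability of an excursion above a level $u$, with vanishing relative error, when $u\to\infty$ and $u^2=o(N)$. Neither differentiability nor stationarity is needed. For Cohen's $d$ the delta method covariance is correct throughout this range. This gives a data-driven band that is asymptotically exact when the logarithm of the search volume is $o(N)$, and that condition is sharp. For skewness and kurtosis the covariance is correct up to $u^4=32N/9$ and $u^6=2187N/128$. At these levels it jumps to an explicit mixture with the correlation of the data. The simultaneous Gaussianity tests built on the D'Agostino and Anscombe--Glynn transformations are asymptotically exact below these levels. Above them their size tends to one at any fixed nominal level.
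\end{abstract}

\section{Introduction}

Simultaneous confidence bands (SCBs) for functional data are usually calibrated with the maximum of a limiting Gaussian process \citep{Degras,TS}. For non-linear parameters such as Cohen's $d$, skewness and kurtosis, Telschow, Davenport and Schwartzman \citep{TDS} derived this process from the functional delta method and introduced functional delta residuals to estimate its covariance. Their construction underlies confidence sets for effect size images \citep{Bowring}. In their simulations the coverage converges slowly in the sample size $N$, and they name this as the main open problem. One of their experiments suggests a remedy. After the sample skewness was transformed to be nearly normal at each point, the simultaneous coverage was almost exact, although nothing had been done about the dependence between points.

A functional central limit theorem cannot say how far this remedy goes, because it keeps the threshold $u$ fixed. In imaging, $u^2$ is about twice the logarithm of the search volume and need not be small compared with $N$. We therefore ask: if every margin of the statistic is made exactly normal, does the covariance of the delta residuals give the right excursion probability when $u$ grows with $N$? If it does not, which covariance does?

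Theorems \ref{thm:main} and \ref{thm:cohen} answer both questions. Let $\rho$ be the correlation of the Gaussian data, $\tilde{\mathfrak c}$ the correlation given by the delta method, and $Z$ the normalized statistic. For $u\to\infty$ and $u^2=o(N)$ we show that
\begin{equation}\label{eq:intro}
\frac{\Prb(\sup Z>u)}{\Prb(\sup G>u)}\to1,\qquad G\text{ Gaussian with correlation }(1-\lambda)\,\tilde{\mathfrak c}+\lambda\rho .
\end{equation}
For Cohen's $d$ the weight $\lambda$ is zero. For skewness and kurtosis it is zero below the levels
\begin{equation}\label{eq:thresholds}
u_3^*=(32N/9)^{1/4},\qquad u_4^*=(2187N/128)^{1/6}.
\end{equation}
There it jumps to $3/4$ and $8/9$, respectively, and it then increases to one. Thus the untransformed residuals, which have the wrong covariance at fixed levels, have the right one at high levels. Two consequences follow. An SCB for Cohen's $d$ is asymptotically exact as soon as $N$ dominates the logarithm of the volume (Corollary \ref{cor:band}). The Gaussianity tests of \citep{TDS} are asymptotically exact below the levels \eqref{eq:thresholds} and break down above them (Theorem \ref{thm:tests}).

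Without normalization of the margins, Gaussian approximation of a maximum of $p$ skewed sums requires $\log^3p=o(N)$, that is, $u^6=o(N)$ \citep{FK,CCKK}. For the studentized mean of Gaussian data, Imai \citep{Imai} reaches $u^3=o(N)$ under general dependence. That paper also gives an example in which correcting the margins is not enough, so \eqref{eq:intro} needs some assumption on $\rho$. Maxima of non-Gaussian sum fields have been studied through moderate deviations and exponential tilting in \citep{RS,CL,NSY}, and tilted Euler characteristic densities are derived in \citep{CWTG}. Tilting does not reach the transition studied here, since the influence functions of skewness and kurtosis have no moment generating function. For a single sum, the change from collective deviations to one large summand is due to Nagaev \citep{Nagaev}. Our contribution is its effect on the dependence structure of the field, together with \eqref{eq:intro} on both sides of it. The local argument follows Pickands \citep{Pickands,Piterbarg}. The global argument combines the Chen--Stein method \citep{AGG} with Borell's noise stability inequality \citep{Borell}.

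Section \ref{sec:general} gives a comparison theorem for arbitrary normalized statistics. Section \ref{sec:moments} applies it to moment-based statistics. Section \ref{sec:inference} treats bands and tests. A pointwise tail estimate is proved in the appendix.

\section{Excursions of Normalized Statistics}\label{sec:general}

Throughout, $N\to\infty$ and $u=u_N\to\infty$. All objects may depend on $N$, but the constants $c,C>0$ do not. We write $\Psi=1-\Phi$ for the normal tail and $\sim$ for a ratio tending to one.

Let $\varepsilon$ be a centered unit-variance Gaussian field on $S$ with correlation $\rho$ and canonical metric $\delta=\sqrt{2(1-\rho)}$. We take $S$ totally bounded and countable, replacing a continuum by a dense subset. The vector $y(s)\in\R^N$ collects $N$ independent copies of $\varepsilon(s)$.

\begin{definition}
The field $\varepsilon$ is \emph{admissible} if the following hold for a constant $L\ge1$.
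\begin{enumerate}
\item[(G1)] $\rho\ge-1+1/L$, and every $\delta$-ball of radius $r\le1/L$ is covered by $L$ balls of radius $r/2$.
\item[(G2)] There is a centered unit-variance field $\varepsilon'$, jointly Gaussian with $\varepsilon$, such that $\sup_s\E(\varepsilon(s)-\varepsilon'(s))^2=o(u^{-2})$ and each set $\{t:\cov(\varepsilon'(s),\varepsilon'(t))\ne0\}$ is covered by $e^{o(u^2)}$ balls of radius $1/L$, uniformly in $s$.
\end{enumerate}
\end{definition}

\begin{remark}
For a fixed field, (G2) holds with $\varepsilon'=\varepsilon$. The covering condition in (G1) holds if the field has finite rank, or if $1-\rho(s,t)\asymp|s-t|^\beta$ on a bounded subset of $\R^D$. For growing domains, let $\varepsilon$ be white noise on $\R^D$ convolved with a kernel $K$. Suppose that $\int_{|x|>r}K^2=O(r^{-c})$ and $1-\rho(0,t)\asymp|t|^\beta$ near zero. Truncating $K$ at radius $u^C$ shows that $\varepsilon$ is admissible on any sequence of bounded sets, including grids of any resolution.
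\end{remark}

A \emph{normalized statistic} is a field $Z(s)=f_s(y(s))$ with standard normal margins. A \emph{comparison field} is
\[
G(s)=\sum_{j=1}^k c_j(s)G_j(s),\qquad \sum_jc_j(s)^2=1,
\]
where $k$ is fixed, the $G_j$ are independent centered Gaussian fields with covariances $\rho^j$, and $|c_j(s)-c_j(t)|\le C\delta(s,t)$.

Borell's inequality \citep{Borell} states that, for two standard Gaussian vectors with coordinatewise correlation $\rho\ge0$, the probability of falling into two sets of given measures is largest for parallel half-spaces. Reflecting one set if $\rho<0$, we obtain for every normalized statistic and all choices of signs
\begin{equation}\label{eq:borell}
\Prb\big(\pm Z(s)>u,\ \pm Z(t)>u\big)\le\Psi\Big(u\sqrt{2/(1+|\rho(s,t)|)}\Big)\le\Psi(u)\,e^{-u^2(1-|\rho(s,t)|)/4}.
\end{equation}
The same bound holds for $G$, whose correlation is at most $|\rho|$ in absolute value. Hence the form of the statistic matters only at distances of order $1/u$. The next definition says what we need there.

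\begin{definition}
$G$ is \emph{tangent} to $Z$ at level $u$ if the following holds for every $R$ and every sequence of points $s$. On the ball $B=\{t:\delta(s,t)\le R/u\}$ we can write
\[
\{Z(t)>u\}=\{V+X_t+m_t>0\},
\]
where $V$ is a random variable, $X$ is a process, $m$ is deterministic, and:
\begin{enumerate}
\item[(L1)] $\Prb(V>v)/\Psi(u)\to e^{-v}$ for every $v\in\R$.
\item[(L2)] $\lim_{M\to\infty}\limsup_N\Prb(V\le-M,\ V+\sup_BX>-M/2)/\Psi(u)=0$.
\item[(L3)] There is a centered Gaussian process $W$ on $B$ with $W_s=0$ and, uniformly,
\[
\var(W_t-W_{t'})=u^2\var\big(G(t)-G(t')\big)+o\big(u^2\delta(t,t')^2\big).
\]
For every $M$, conditionally on $|V|\le M$, it can be realized independently of $V$ so that $\sup_B|X-W|\to0$ in probability.
\end{enumerate}
\end{definition}

Under (G1), $G$ is tangent to itself. To see this, write $G(t)=r_tG(s)+\xi_t$ with $\xi$ independent of $G(s)$, and take $V=u(G(s)-u)$, $W=u\xi$ and $X_t=W_t-(1-r_t)V$. Dudley's bound and Gaussian concentration show that $\sup_B|W|$ is uniformly sub-Gaussian, which gives (L2). The same bound holds for every $W$ as in (L3).

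\begin{lemma}\label{lem:local}
Assume (G1) and let $G$ be tangent to $Z$. Uniformly in $s$ and in nonempty $J\subset B$,
\[
\Prb\big(\sup_JZ>u\big)=\Psi(u)\big(\cH(J)+o(1)\big),\qquad \cH(J)=\E\sup_{t\in J}e^{W_t-\var(W_t)/2}.
\]
\end{lemma}
\begin{proof}
Let $m'\le1$ be any deterministic function. By (L1) and (L3),
\[
\frac{\Prb\big(|V|\le M,\ V+\sup_J(X+m')>0\big)}{\Psi(u)}=\E\int_{-M}^Me^{-v}\,\one\{v>-\sup_J(W+m')\}\,dv+o(1).
\]
Let $M\to\infty$, using (L1), (L2) and the sub-Gaussian bound for $W$. This gives
\[
\Prb\big(V+\sup_J(X+m')>0\big)=\Psi(u)\big(\E\sup_Je^{W+m'}+o(1)\big).
\]
Now take $J=\{t\}$ and recall that $\Prb(Z(t)>u)=\Psi(u)$. The choice $m'=1$ shows that $m_t\le1$ eventually. The choice $m'=m$ then gives $m_t=-\var(W_t)/2+o(1)$. All of this holds along arbitrary sequences $s,t,J$, hence uniformly, and the claim follows.
\end{proof}

Call $Z$ \emph{stable} if $\Prb(f_s(y(s))>u\ge f_s(y'))=o(\Psi(u))$, uniformly in $s$, whenever $y'$ is a standard Gaussian vector with coordinatewise correlation $1-o(u^{-2})$ with $y(s)$. Below we prove tangency for all fields satisfying (G1). Stability then follows from Lemma \ref{lem:local} applied to a two-point field, for which $\cH\to1$.

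\begin{theorem}\label{thm:comparison}
Let $\varepsilon$ be admissible, $Z$ stable, and $G$ tangent to $Z$ at level $u$. Let $n_u$ be the size of a maximal $1/u$-separated subset of $S$, and put $\Theta=n_u\Psi(u)$.
\begin{enumerate}
\item[(a)] $\Prb(\sup_SZ>u)\sim\Prb(\sup_SG>u)$. Both probabilities lie between $c\min(1,\Theta)$ and $C\Theta$, and both tend to one if $\Theta\to\infty$.
\item[(b)] The same holds for $|Z|$ and $|G|$, provided that $-Z,-G$ also satisfy the assumptions and that $\Prb(Z(s)>u,Z(t)<-u)=o(\Psi(u))$ whenever $\delta(s,t)=O(1/u)$.
\item[(c)] Replacing $u$ by $u+o(1/u)$ changes the probabilities for $G$ and $|G|$ by a factor $1+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Partition $S$ into $n_u$ cells of radius at most $1/u$. Fix $\omega<1<R$. In each cell choose an $\omega/u$-net of at most $C_\omega$ points, and order the union $\cN$ of these nets. The value of $\cH$ on a cell is bounded, which gives the upper bound $C\Theta$. By Dudley's bound and the Cauchy--Schwarz inequality, passing from a cell to its net changes $\cH$ by at most $e(\omega)$, where $e(\omega)\to0$ as $\omega\to0$. So replacing $S$ by $\cN$ changes both excursion probabilities by at most $(e(\omega)+o(1))\Theta$.

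Let $Z'$ be the statistic computed from $\varepsilon'$. To define $G'$, regard $\varepsilon(s)$ as a unit vector in $L^2$, realize $G_j(s)$ as an isonormal process evaluated at $\varepsilon(s)^{\otimes j}$, and substitute $\varepsilon'(s)$. By stability, passing to $Z'$ or $G'$ changes each exceedance event on a set of probability $o(\Psi(u))$.

For $s\in\cN$ let $I_s$ indicate that $Z'(s)>u$ while $Z'(t)\le u$ at all earlier $t\in\cN$ with $\delta(s,t)\le R/u$. There is an exceedance on $\cN$ exactly when $\sum I_s>0$. Up to $o(\Psi(u))$, $\E I_s$ is a difference of two probabilities covered by Lemma \ref{lem:local}, with $|J|$ bounded. For such $J$, $\cH(J)$ is uniformly continuous in the covariance matrix of $W$. Hence $\sum\E I_s$ is the same for $Z$ and $G$ up to $o(\Theta)$.

By (G1) and (G2), $I_s$ is independent of the indicators outside a set $B_s$ of $e^{o(u^2)}$ indices. The Chen--Stein bound \citep[Theorem 1]{AGG} gives
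\begin{equation}\label{eq:CS}
\Big|\Prb\Big(\sum_s I_s=0\Big)-e^{-\sum_s\E I_s}\Big|\le\sum_s\sum_{t\in B_s}\E I_s\,\E I_t+\sum_s\sum_{t\in B_s\setminus\{s\}}\E[I_sI_t].
\end{equation}
The first sum is $o(\Theta)$. In the second, $I_sI_t=0$ if $\delta(s,t)\le R/u$. For $1\le r\le u/L$, at most $C_\omega r^C$ points lie within $r/u$ of $s$. At distances above $1/L$ the absolute correlation is at most $1-c$. By \eqref{eq:borell}, the second sum is therefore at most
\[
C_\omega^2\,\Theta\Big(\sum_{r\ge R-1}r^Ce^{-cr^2}+e^{o(u^2)-cu^2}\Big).
\]
Letting $N\to\infty$, $R\to\infty$ and $\omega\to0$ in turn, the two excursion probabilities differ by $o(\Theta)$.

For any $n\le c_Rn_u$ there are $n$ points more than $R/u$ apart. Applied to them, \eqref{eq:CS} bounds both probabilities below by $1-e^{-n\Psi(u)}-(e'(R)+o(1))n\Psi(u)$, where $e'(R)\to0$ as $R\to\infty$. This gives the lower bound and the convergence to one. Part (a) follows by considering subsequences on which $\Theta$ is bounded or diverges.

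For (b), use the index set $\cN\times\{\pm\}$ and let each indicator look only at earlier points of the same sign. Close pairs of opposite sign are covered by the extra assumption, and all other pairs by \eqref{eq:borell}. For (c), apply the argument to $G$ at both levels with the same nets, noting that $\Psi(u+o(1/u))\sim\Psi(u)$.
\end{proof}

For smooth fields we recover the leading term of the Gaussian kinematic formula \citep{AT}. By the \emph{smooth setting} we mean that $\varepsilon$ is white noise convolved with a fixed Schwartz kernel, $S=[0,\ell]^D$ with $\ell\ge1$, and the $c_j$ have uniformly bounded derivatives of orders one and two. Put
\[
\Lambda_G(s)=\cov(\nabla G(s)),\qquad\cL(G)=\int_S\sqrt{\det\Lambda_G},\qquad\rho_D(u)=(2\pi)^{-(D+1)/2}u^{D-1}e^{-u^2/2}.
\]

\begin{corollary}\label{cor:smooth}
In the smooth setting, $\Prb(\sup G>u)\sim1-e^{-\cL(G)\rho_D(u)}$ and $\Prb(\sup|G|>u)\sim1-e^{-2\cL(G)\rho_D(u)}$.
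\end{corollary}
\begin{proof}
Let $Q$ be a cube of side about $M/u$ at $s$, and let $Q'=u\Lambda_G(s)^{1/2}(Q-s)$. On $Q$ the process $W$ is asymptotically linear, so
\[
\cH(Q)+o(1)=(2\pi)^{-D/2}\int_{\R^D}e^{-\operatorname{dist}(z,Q')^2/2}\,dz=(2\pi)^{-D/2}\operatorname{vol}(Q')\big(1+O(1/M)\big).
\]
Tile $S$ with such cubes and apply the preceding proof to each of them. Only the indicators within $R/u$ of a face differ from those used for $S$, and their expectations total $O(C_\omega R\Theta/M)$. Thus $\sum\E I_s$ differs from $\Psi(u)\sum_Q\cH(Q)$ by an arbitrarily small multiple of $\Theta$, once $\omega$, $R$ and $M$ are chosen in this order. Since $\Theta\asymp\cL(G)\rho_D(u)$, the first claim follows. For $|G|$ each cube is counted twice.
\end{proof}

\section{The Delta Method at High Levels for Moment-based Statistics}\label{sec:moments}

\subsection{The Tangent Covariance}

Let $H_j$ be the orthonormal Hermite polynomials and $h_j(s)=N^{-1}\sum_iH_j(y_i(s))$. We consider statistics
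\[
T(s)=\sqrt N\,\Gamma\big(h_1(s),\dots,h_k(s)\big),\qquad\Gamma(0)=0,\quad\nabla\Gamma(0)=a,\quad|a|=1,\quad a_k\ne0,
\]
with $\Gamma$ fixed and $k\ge2$. We assume that $T(s)$ has a continuous distribution function $F_N$ and put $Z=\Phi^{-1}(F_N(T))$. The influence function is $\psi=\sum_ja_jH_j$, and the functional delta method gives the correlation $\tilde{\mathfrak c}=\sum_ja_j^2\rho^j$.

At level $u$ the natural size of $h_j$ is $\eta_j=u/\sqrt N+u^j/N$. We require:
\begin{enumerate}
\item[(H)] For every $C$ and large $N$, $\Gamma$ is $C^1$ on $\{h:|h_j|\le C\eta_j\text{ for all }j\}$, and $\eta_j|\partial_j\Gamma-a_j|=o(\eta_k)$ uniformly there.
\end{enumerate}
If $u^k=o(N)$, then (H) holds for every $\Gamma$ that is $C^1$ near zero.

\medskip\noindent\textbf{Skewness and kurtosis.} Let the data be $\mu(s)+\sigma(s)\varepsilon(s)$ and put $\bar h_j=\sqrt{j!}\,h_j$. The sample skewness and excess kurtosis are
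\begin{equation}\label{eq:g}
g_1=\frac{\bar h_3-3\bar h_1\bar h_2+2\bar h_1^3}{(1+\bar h_2-\bar h_1^2)^{3/2}},\qquad
g_2=\frac{\bar h_4-4\bar h_1\bar h_3-3\bar h_2^2+12\bar h_1^2\bar h_2-6\bar h_1^4}{(1+\bar h_2-\bar h_1^2)^2}.
\end{equation}
Thus $T=\sqrt{N/6}\,g_1$ and $T=\sqrt{N/24}\,g_2$ have $\psi=H_3$ and $\psi=H_4$. Both are affine in $h_3,h_4$ with coefficients that are smooth in $(h_1,h_2)$. Since $\eta_1,\eta_2\to0$ when $u^2=o(N)$, (H) holds in that whole range.

\medskip\noindent\textbf{Non-Gaussian data.} Let the data be $\mu(s)+\sigma(s)P(\varepsilon(s))$ for a polynomial $P$ of degree $p$. The centered and scaled sample skewness and kurtosis then have the above form with $k=3p$ and $k=4p$.

\medskip
To describe the tangent covariance, put
\[
q=\frac{|a_k|\,u^{k-1}}{\sqrt{k!\,N}},\qquad \lambda=\operatorname*{arg\,max}_{l\in[0,1]}\big\{\sqrt{1-l}+q\,l^{k/2}\big\}.
\]
For $k=2$ and $u^2=o(N)$ we have $q\to0$ and $\lambda=0$. For $k\ge3$ the objective decreases near both endpoints, and its critical points solve
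\begin{equation}\label{eq:crit}
kq\,\lambda^{k/2-1}\sqrt{1-\lambda}=1 .
\end{equation}
The left side is unimodal in $\lambda$, so the maximizer is zero or the larger root. The two give the same value when $\sqrt{1-\lambda}=1/(k-1)$, which happens at
\[
q_k=\frac{(k-2)(k-1)^{k-1}}{(k(k-2))^{k/2}}.
\]
Hence $\lambda=0$ for $q<q_k$. For $q>q_k$, $\lambda$ increases from $k(k-2)/(k-1)^2$ to one. For skewness and kurtosis, $q=q_k$ is equivalent to $u=u_k^*$.

If $\psi$ is bounded above, a large observation cannot increase $T$. In that case we set $\lambda=0$ and assume $q=O(1)$.

\begin{theorem}\label{thm:main}
Let $\varepsilon$ be admissible, $u^2=o(N)$, and let (H) hold. If $k\ge3$, let $q$ stay away from $q_k$. Let $G$ be the centered Gaussian field with covariance $(1-\lambda)\tilde{\mathfrak c}+\lambda\rho$. Then
\[
\Prb\big(\sup_SZ>u\big)\sim\Prb\big(\sup_SG>u\big).
\]
The same holds for $|Z|$ and $|G|$ if $-T$ satisfies the assumptions with the same $\lambda$. The further conclusions of Theorem \ref{thm:comparison} hold as well.
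\end{theorem}

The proof occupies the next two subsections. Let $x$ be the critical value with $\{Z>u\}=\{T>x\}$, and put
\[
\kappa_0=\sum_jja_j^2,\qquad\kappa=(1-\lambda)\kappa_0+\lambda,\qquad\theta=u\sqrt{1-\lambda},\qquad m(q)=\sqrt{1-\lambda}+q\lambda^{k/2}.
\]
Then $\var(G(s)-G(t))\sim\kappa\,\delta(s,t)^2$ as $\delta(s,t)\to0$. By \eqref{eq:crit}, $\theta\asymp u/(1+q)$, and so $\theta\sqrt N\eta_k\asymp u^2$. Passing to subsequences, we may assume that $q$ converges in $[0,\infty]$.

\subsection{The Sample at an Exceedance}

Fix $s$ and write $y=y(s)$. For a large constant $C_0$ let
\[
\cK=\Big\{|h_j|\le C_0\eta_j\text{ for }j\le k,\quad\sum_i|y_i|^{2j}\le C_0(N+u^{2j})\text{ for }j<k\Big\}.
\]

\begin{lemma}\label{lem:structure}
Under the assumptions of Theorem \ref{thm:main}, $\Prb(\cK^c)\le e^{-u^2}$ and $x\sim u\,m(q)$. For every $\gamma>0$ there is $c>0$ such that, outside an event of probability $e^{-cu^2}\Psi(u)$, the inequality $T>(1-c)x$ implies
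\begin{equation}\label{eq:conc}
\Big|\frac{\theta^2}{N}\sum_i\psi'(y_i)^2-\kappa u^2\Big|\le\gamma u^2,\qquad\Big|\theta\sqrt N\sum_jja_jh_j-\kappa u^2\Big|\le\gamma u^2 .
\end{equation}
If $\lambda=0$, it also implies $\max_i|y_i|\le\max\{\gamma u,\log(N/u^2)\}$.
\end{lemma}
\begin{proof}
Let $L_N=\log(N/u^2)$. Split the sample into its bulk $A\in\R^k$ and its outliers $b\in\R^N$:
\[
A_j=\frac1{u\sqrt N}\sum_iH_j(y_i)\one\{|y_i|\le L_N\},\qquad b_i=\frac{y_i}u\,\one\{|y_i|>L_N\}.
\]
We have $L_N^ku/\sqrt N\to0$, and $e^{-cL_N^2}$ is smaller than any power of $u^2/N$. For fixed $v\in\R^k$ and $t<1/2$, a Taylor expansion therefore gives
\[
\E\exp\big\{u^2(\langle v,A\rangle+t|b|^2)\big\}=\Big(1+\frac{u^2}N\big(|v|^2/2+o(1)\big)\Big)^N .
\]
By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}, $(A,|b|^2)$ obeys the large deviation upper bound at speed $u^2$ with rate $(|A|^2+|b|^2)/2$. The vector $A$ alone obeys both bounds with rate $|A|^2/2$. By Hoeffding's inequality, for any fixed polynomial $f$, the average of $f(y_i)\one\{|y_i|\le L_N\}$ is $\E f(y_1)+o(1)$ outside an event of probability $e^{-2u^2}$. These facts give $\Prb(\cK^c)\le e^{-u^2}$.

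Put $\beta=\operatorname{sgn}(a_k)\sum_ib_i^k$. If $|A|^2+|b|^2\le4$ and the Hoeffding events are excluded, then (H) gives
\begin{equation}\label{eq:three}
\begin{aligned}
T/u&=\langle a,A\rangle+q\beta+o(1+q),\\
\sqrt N\textstyle\sum_jja_jh_j/u&=\textstyle\sum_jja_jA_j+kq\beta+o(1+q),\\
N^{-1}\textstyle\sum_i\psi'(y_i)^2&=\kappa_0+k^2q^2\textstyle\sum_ib_i^{2k-2}+o(1+q^2).
\end{aligned}
\end{equation}
Now $\beta\le|b|^k$, and $\beta\le0$ if $\psi$ is bounded above. So the maximum of $\langle a,A\rangle+q\beta$ over $|A|^2+|b|^2\le1$ is $m(q)\asymp1+q$. The large deviation upper bound gives $x\le u\,m(q)(1+o(1))$.

For the reverse inequality, require $y_1$ to lie within $1$ of $\p1(1-\gamma)\sqrt\lambda\,u$, where $\p1$ is the sign that makes $\psi$ positive. Omit this condition if $\lambda=0$. Require the other observations to satisfy $|A-(1-\gamma)\sqrt{1-\lambda}\,a|<\gamma$ and $|b|\le\gamma$. The last condition removes only an exponentially small part of the previous event, by the joint upper bound. Together these requirements have probability at least $\exp\{-((1-\gamma)^2/2+o(1))u^2\}>\Psi(u)$, and they imply $T/u\ge m(q)-C\gamma(1+q)$. Hence $x\sim u\,m(q)$.

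Finally, discard the event $|A|^2+|b|^2>1+4c$. Since the maximizer $\lambda$ is unique, $T>(1-c)x$ with $c$ small forces $A$ close to $\sqrt{1-\lambda}\,a$ and $|b|^2$ close to $\lambda$. If $\lambda=0$, then $q$ is bounded and all claims follow from \eqref{eq:three}. If $\lambda>0$, it also forces $\beta$ close to $\lambda^{k/2}$. As $k>2$, one coordinate then carries almost all of $|b|$, so $\sum_ib_i^{2k-2}$ is close to $\lambda^{k-1}$. Substituting these values in \eqref{eq:three} and using \eqref{eq:crit} gives \eqref{eq:conc}.
\end{proof}

\subsection{The Field Near an Exceedance}

For $t$ in the ball $B$ of radius $R/u$ around $s$, write $y(t)=\rho_ty+\xi(t)$ with $\rho_t=\rho(s,t)$. The coordinates $\xi_i$ are i.i.d.\ Gaussian fields independent of $y$. Since $|\rho_t-\rho_{t'}|\le R\,\delta(t,t')/u$,
\[
\var\big(\xi_i(t)-\xi_i(t')\big)=\delta(t,t')^2\big(1+O(u^{-2})\big).
\]

\begin{lemma}\label{lem:increments}
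Assume (G1). Conditionally on $y$, and uniformly in $y\in\cK$,
\[
h_j(t)-h_j(s)=-j(1-\rho_t)h_j(s)+\frac1N\sum_iH_j'(y_i)\,\xi_i(t)+o_P(\eta_j/u^2)
\]
uniformly on $B$. Moreover, $\Xi=\sup_{t\in B}\max_ju^2|h_j(t)-h_j(s)|/\eta_j$ satisfies
\begin{equation}\label{eq:Xi}
\Prb(\Xi>z\mid y)\le C\exp(-cz^{1+1/k}),\qquad0\le z\le u^2 .
\end{equation}
\end{lemma}
\begin{proof}
The addition formula for Hermite polynomials gives, for constants $\beta_{jl}$,
\[
h_j(t)=\rho_t^jh_j(s)+\sum_{l=1}^j\beta_{jl}\,\rho_t^{j-l}\,\frac1N\sum_iH_{j-l}(y_i)\,{:}\xi_i(t)^l{:}\,,
\]
where ${:}\xi^l{:}$ is the Wick power and $\beta_{j1}H_{j-1}=H_j'$. Given $y\in\cK$, the $l$-th average is a Gaussian chaos of order $l$ that vanishes at $s$. Its increments have $L^2$ norm at most
\[
CN^{-1}(\sqrt N+u^{j-l})\,u^{1-l}\delta(t,t')\le C\,\frac{\eta_j}{u^2}\,u^{1-l}\,u\delta(t,t').
\]
By (G1), the covering numbers of $(B,u\delta)$ are polynomial, uniformly in $N$. Apply hypercontractivity and the entropy bound in Orlicz norms \citep[Sections 3.2 and 11.1]{LT}. The supremum of the absolute value of the $l$-th average then exceeds $z\eta_j/u^2$ with probability at most $C\exp\{-c(zu^{l-1})^{2/l}\}$. So the terms with $l\ge2$ are negligible, and the expansion follows from $1-\rho_t=O(u^{-2})$. For $z\le u^2$ we have $(zu^{l-1})^{2/l}\ge z^{1+1/l}$, which gives \eqref{eq:Xi}.
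\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $V=\theta(T(s)-x)$ and note that $\theta x\asymp u^2$. On $\cK\cap\{\Xi\le u^2\}$, condition (H) and $\theta\sqrt N\eta_k\asymp u^2$ give
\[
\theta\big(T(t)-T(s)\big)=\theta\sqrt N\sum_ja_j\big(h_j(t)-h_j(s)\big)+o(\Xi)=O(\Xi).
\]
The complement of this event has probability $o(\Psi(u))$. By Lemma \ref{lem:increments},
\begin{equation}\label{eq:step}
\theta\big(T(t)-T(s)\big)=-(1-\rho_t)\,\theta\sqrt N\sum_jja_jh_j+\Big(\frac{\theta^2}N\sum_i\psi'(y_i)^2\Big)^{1/2}\xi_0(t)+o_P(1),
\end{equation}
where $\xi_0$ is a copy of $\xi_1$ that is independent of $y$.

\emph{Proof of (L1).} Lemma \ref{lem:structure} describes the tail of $T$ only on a logarithmic scale. We sharpen it using reversibility. Apply \eqref{eq:step} to an auxiliary two-point field with correlation $1-r/u^2$, where $r$ is fixed, and call the two values $V,V'$. This pair is exchangeable. Where \eqref{eq:conc} holds with $\gamma$ small, the law of $V'-V$ given $y$ is close to $N(-\kappa r,2\kappa r)$.

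Take $r=1$ and $\gamma=1/2$. Then $V'-V>1$ has conditional probability at least some $c_0>0$. For $0\le z\le cu^2$ it follows that
\[
\Prb(V>-z)=\Prb(V'>-z)\ge c_0\big(\Prb(V>-z-1)-\Psi(u)\big).
\]
Induction from $\Prb(V>0)=\Psi(u)$ gives
\begin{equation}\label{eq:growth}
\Prb(V>-z)\le Ce^{Cz}\Psi(u),\qquad z\ge0,
\end{equation}
where the range $z>cu^2$ is trivial for large $C$.

Along a subsequence, the law of $V$ divided by $\Psi(u)$ therefore converges vaguely to a measure $\nu$. By Lemma \ref{lem:structure}, the law of $(V,V')$ divided by $\Psi(u)$ converges vaguely to $\nu(dv)\,p(v'-v)\,dv'$, where $p$ is the $N(-\kappa,2\kappa)$ density at the limiting value of $\kappa$. This limit is symmetric, and $p(z)/p(-z)=e^{-z}$. Hence $\nu(dv)=c_1e^{-v}dv$ with $c_1\le1$.

The remaining mass $1-c_1$ of $\{V>0\}$ escapes to $+\infty$. Since $V'-V$ is conditionally tight on $\cK$, this implies $\Prb(V>0,V'>0)\ge(1-c_1-o(1))\Psi(u)$ for every fixed $r$. By \eqref{eq:borell}, $1-c_1\le e^{-r/4}$ for every $r$. So $c_1=1$, which proves (L1).

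\emph{Proof of (L2) and (L3).} Let $m_t=-\kappa u^2(1-\rho_t)$ and $X_t=\theta(T(t)-T(s))-m_t$. By \eqref{eq:conc} and \eqref{eq:step}, (L3) holds with $W=\sqrt\kappa\,u\,\xi_0$. The event in (L2) implies $\sup_BX>|V|/2$. Splitting the range of $V$ into unit intervals and using \eqref{eq:Xi} and \eqref{eq:growth}, its probability is at most
\[
o(\Psi(u))+C\Psi(u)\sum_{z\ge M-1}\exp\big(Cz-cz^{1+1/k}\big).
\]
This proves (L2), and Theorem \ref{thm:comparison}(a) applies.

Finally, $Z(s)>u$ and $Z(t)<-u$ imply $\theta|T(t)-T(s)|\ge\theta x$. On $\cK$ this forces $\Xi\ge cu^2$, which has probability $o(\Psi(u))$ by \eqref{eq:Xi}. So Theorem \ref{thm:comparison}(b) applies too.
\end{proof}

\begin{remark}\label{rem:jump}
In the smooth setting $\cL(G)=\kappa^{D/2}\cL(\varepsilon)$. For skewness and kurtosis, $\kappa$ equals $k$ below $u_k^*$, drops to $k/(k-1)$ there, and then decreases to one. With exact margins, the delta method threshold is therefore conservative above $u_k^*$: it overstates the expected number of upper excursions by the factor $(k/\kappa)^{D/2}$.
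\end{remark}

\subsection{Cohen's $d$}

Let the data be $\mu(s)+\sigma(s)\varepsilon(s)$ and put $d=\mu/\sigma$. Let $\hat d$ be the sample mean divided by the sample standard deviation with divisor $N$. Write $F_{N,d}$ for the noncentral $t$ distribution function with $N-1$ degrees of freedom and noncentrality $\sqrt Nd$. Then
\begin{equation}\label{eq:Zd}
Z(s)=\Phi^{-1}\Big(F_{N,d(s)}\big(\sqrt{N-1}\,\hat d(s)\big)\Big)
\end{equation}
is a normalized statistic whose rejection region varies with $s$. The standardized delta method limit \citep[Corollary 2]{TDS} is
\begin{equation}\label{eq:Gd}
G(s)=\frac{G_1(s)-d(s)G_2(s)/\sqrt2}{\sqrt{1+d(s)^2/2}} .
\end{equation}

\begin{theorem}\label{thm:cohen}
Let $\varepsilon$ be admissible, $|d|\le C$, and $|d(s)-d(t)|\le C\delta(s,t)$.
\begin{enumerate}
\item[(a)] If $u^2=o(N)$, then the one- and two-sided conclusions of Theorem \ref{thm:comparison} hold for \eqref{eq:Zd} and \eqref{eq:Gd}.
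\item[(b)] Let $d$ be a fixed constant and $u^2/N\to\tau\in(0,\infty)$. Let $(z_0,r_0)$ maximize $(z+d)/r$ on the curve $z^2+r^2-1-2\log r=\tau$, and put
\[
\kappa=\big(z_0^2+(r_0-1/r_0)^2\big)/\tau\ge1.
\]
Then $\Prb(\sup Z>u)\sim\Prb(\sup G>u)$ for any comparison field with constant coefficients and $\sum_jjc_j^2=\kappa$. If $d=0$, then $\kappa=(e^\tau-1)/\tau$ and the two-sided statement also holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=|y-\bar y\one|$ and $w=\big(\sqrt N\bar y,\ \sqrt2(r-\sqrt{N-2})\big)$. The density of $w$ is $(2\pi+o(1))^{-1}e^{-I(w)}$, where $I$ has its minimum $0$ at the origin and
\[
\nabla^2I=\operatorname{diag}\big(1,\ \tfrac12+\tfrac{N-2}{2r^2}\big).
\]
This Hessian is at least half the identity. In case (a) it tends to the identity on $|w|\le Cu$. Since $\hat d=(\sqrt Nd+w_1)/r$, the event $\{Z>u\}$ is a half-plane
\[
\langle n_\phi,w\rangle>b(\phi),\qquad n_\phi=(\cos\phi,-\sin\phi),
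\]
where $b(\phi)$ is determined by the probability $\Psi(u)$.

\emph{The law at $s$.} Let $w^*$ minimize $I$ on the boundary line, so that $\nabla I(w^*)=\theta n_\phi$ for some $\theta>0$. Write $n_\phi'$ for the derivative in $\phi$ and introduce coordinates by
\[
w=w^*+Vn_\phi/\theta+Un'_\phi.
\]
By strong convexity, $I(w)\ge I(w^*)+V+U^2/4$. As $\Psi(u)\to0$ forces $\theta\to\infty$, this gives $I(w^*)=O(u^2)$. Hence the Hessian is bounded, and asymptotically constant, on bounded sets around $w^*$. By dominated convergence, the density of $(V,U)$ divided by $\Psi(u)$ is asymptotic, locally uniformly, to $e^{-V}$ times a centered normal density in $U$. It is also bounded by $Ce^{-V-U^2/4}$. This proves (L1) and shows that $I(w^*)\sim u^2/2$.

In case (a) it follows that $\theta\sim b(\phi)\sim u$ and that $U$ is asymptotically standard normal. In case (b) the boundary line passes through $(w_1,r)=(-\sqrt Nd,0)$, so $(w_1^*,r^*)/\sqrt N\to(z_0,r_0)$. Therefore $\theta^2(\cos^2\phi+2\sin^2\phi)\sim\kappa u^2$.

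\emph{The angle in case (a).} Differentiating the equation that defines $b$ shows that $b'(\phi)$ is the conditional mean of $\langle n_\phi',w\rangle$ on the line. Hence $b'(\phi)=O(u)$. The line passes through $(w_1,r)=(-\sqrt Nd,0)$ exactly when
\[
d=\sqrt{2(N-2)/N}\,\tan\phi-\frac{b(\phi)}{\sqrt N\cos\phi}.
\]
As a function of $d$, $\phi$ therefore converges to $\arctan(d/\sqrt2)$ in $C^1$ on compact sets. In particular $\Delta_t=\phi_t-\phi_s=O(1/u)$ on $B$. In case (b), $\Delta_t=0$.

\emph{The increments.} Up to a deterministic term,
\[
\theta\big(\langle n_{\phi_t},w(t)\rangle-b(\phi_t)\big)=V\cos\Delta_t+\theta U\sin\Delta_t+\theta\langle n_{\phi_t},w(t)-w(s)\rangle .
\]
Use Lemma \ref{lem:increments} with $k=2$, and add the condition $r\ge c\sqrt N$ to $\cK$. Normal and chi-square tail bounds give $\Prb(\cK^c)=o(\Psi(u))$ in both cases. We have $w_1=\sqrt Nh_1$ and $r^2=N(1+\sqrt2h_2-h_1^2)$. Hence $|w(t)-w(s)|\le C\Xi/u$ on $\cK\cap\{\Xi\le cu^2\}$, and
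\[
w(t)-w(s)=-(1-\rho_t)\big(w_1,\sqrt2(r-N/r)\big)+\big(\xi^{(1)}(t),\sqrt2\,\xi^{(2)}(t)\big)+o_P(1/u).
\]
Here $\xi^{(1)},\xi^{(2)}$ are the projections of $\xi$ on the orthonormal vectors $\one/\sqrt N$ and $(y-\bar y\one)/r$. They are independent copies of $\xi_1$, independent of $y$. Given $|V|\le M$, replacing $w$ by $w^*$ in the first term costs $O_P(u^{-2})$ and makes that term deterministic. We absorb it in $m_t$ and obtain
\[
W_t=\theta\big(\Delta_tU+\cos\phi_s\,\xi^{(1)}(t)-\sqrt2\sin\phi_s\,\xi^{(2)}(t)\big),
\]
with $U$ replaced by its normal limit, which is independent of $V$. Its increments have variance
\[
(1+o(1))\,\theta^2\big\{(\phi_t-\phi_{t'})^2+(\cos^2\phi_s+2\sin^2\phi_s)\,\delta(t,t')^2\big\}.
\]
This is (L3) in both cases. On $\cK\cap\{\Xi\le cu^2\}$ we have $\sup_B|X|\le C(1+|U|+\Xi)$. The density bound and \eqref{eq:Xi} then give (L2), as in the proof of Theorem \ref{thm:main}.

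The lower tail is handled by changing the sign of the data. In case (a), and in case (b) with $d=0$, the upper rejection region within $\cK$ is at distance at least $cu$ from the lower rejection region at any $t\in B$. So opposite exceedances require $\Xi\ge cu^2$, and Theorem \ref{thm:comparison}(b) applies. For $d=0$ the tangency condition is $z_0^2+r_0^2=1$. Hence $r_0^2=e^{-\tau}$, which gives the stated $\kappa$.
\end{proof}

\section{Simultaneous Confidence Bands and Tests}\label{sec:inference}

\subsection{Bands for Cohen's $d$}

Consider the smooth setting, with $d$ and its first two derivatives uniformly bounded. Write $\Lambda=\cov(\nabla\varepsilon)$. For the field \eqref{eq:Gd},
\[
\Lambda_G=\frac{1+d^2}{1+d^2/2}\,\Lambda+\frac{\nabla d\,\nabla d^T}{2(1+d^2/2)^2}.
\]
Replace $d$ by $\hat d$. Following \citep{TW}, replace $\Lambda$ by the Gram matrix of the derivatives of the residual vector scaled to unit length. Call the result $\hat\Lambda_G$ and put $\hat\cL=\int_S(\det\hat\Lambda_G)^{1/2}$. Let $\hat u$ be the largest positive solution of $2\hat\cL\rho_D(u)=-\log(1-\alpha)$, or zero if there is none. Define the intervals
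\[
\mathrm{SCB}(s)=\big\{d':\ \Psi(\hat u)\le F_{N,d'}\big(\sqrt{N-1}\,\hat d(s)\big)\le1-\Psi(\hat u)\big\}.
\]

\begin{corollary}\label{cor:band}
Fix $\alpha\in(0,1)$ and let $\ell\to\infty$. If $\log\ell=o(N)$, then
\[
\Prb\big(d(s)\in\mathrm{SCB}(s)\text{ for all }s\in[0,\ell]^D\big)\to1-\alpha .
\]
If $d\equiv0$ and $2D\log\ell/N\to\tau\in(0,\infty)$, the limit is $(1-\alpha)^{\kappa^{D/2}}<1-\alpha$, where $\kappa=(e^\tau-1)/\tau$.
\end{corollary}
\begin{proof}
At each $s$, $\hat\Lambda_G$ is a rational function of averages of linear and quadratic terms in $(y_i,\nabla y_i)$. Its only denominators are powers of $r/\sqrt N$ and of $1+\hat d^2/2$. It therefore converges to $\Lambda_G(s)$ in probability, and any fixed moment of it is eventually bounded. Both statements are uniform in $s$. Integrating gives $\E|\hat\cL-\cL(G)|=o(\ell^D)$, whatever the size of $\ell$.

Hence $\hat u=u+o_P(1/u)$, where $u$ solves the equation with $\cL(G)$ and $u^2\sim2D\log\ell$. The coverage event is $\{\sup|Z|\le\hat u\}$. With probability tending to one it lies between the corresponding events at two deterministic levels $u\pm o(1/u)$. Apply Theorem \ref{thm:cohen} and Corollary \ref{cor:smooth}.
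\end{proof}

\subsection{Testing Gaussianity}

Let $T$ be $\sqrt{N/6}\,g_1$ for $k=3$ and $\sqrt{N/24}\,g_2$ for $k=4$. The tests of \citep{TDS} reject when $\sup_S|\zeta_k(T)|>u$, where $\zeta_3$ and $\zeta_4$ are the transformations of D'Agostino \citep{DAg} and of Anscombe and Glynn \citep{AG}, on the standard normal scale. We need only the following form of them, which results from expanding their constants in $1/N$:
\[
\zeta_3(T)=A_1\operatorname{asinh}(T/A_2),\qquad
\zeta_4(T)=\sqrt{\frac{9A}2}\bigg\{1-\frac2{9A}-\Big(\frac{1-2/A}{1+Y\sqrt{2/(A-4)}}\Big)^{1/3}\bigg\}.
\]
Here $A_1,A_2=\frac13\sqrt N(1+O(1/N))$, $A=\frac4{27}N(1+O(1/N))$ and $Y=T(1+O(1/N))+O(N^{-1/2})$. We set $\zeta_4=-\infty$ if the denominator under the cube root is not positive.

The nominal size of the test is $\alpha_N=\Prb(\sup_S|G_k|>u)$. Let $\pi_N$ be its true size for Gaussian data.

\begin{theorem}\label{thm:tests}
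Let $\varepsilon$ be admissible, $k\in\{3,4\}$ and $u^2=o(N)$.
\begin{enumerate}
\item[(a)] If $\limsup u/u_k^*<1$, then $\pi_N/\alpha_N\to1$.
\item[(b)] If $\liminf u/u_k^*>1$, then $\pi_N\ge c\min(1,e^{cu^2}\alpha_N)$. If moreover $\liminf\alpha_N>0$, then $\pi_N\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $|x|\to\infty$ with $|x|=O(u_k^*)$, Taylor expansion gives
\[
\zeta_3(x)=x-\frac{3x^3}{2N}+o(1/|x|),\qquad\zeta_4(x)=x-\frac{\sqrt6\,x^2}{\sqrt N}+o(1/|x|).
\]
In case (a), Lemma \ref{lem:tails} therefore shows that $\Prb(\pm\zeta_k(T(s))>u)\sim\Psi(u)$. So the rejection event lies between two events $\{\sup|Z|>u\pm o(1/u)\}$. Now apply Theorem \ref{thm:main} with $\lambda=0$ and Theorem \ref{thm:comparison}(c).

In case (b), $\zeta_k^{-1}(u)\sim u$ and $\liminf m(q)>1$. Put $u'=(1-\gamma)u$ for a small fixed $\gamma$. Then $u'$ is still supercritical, and by Lemma \ref{lem:structure} its exact critical value exceeds $\zeta_k^{-1}(u)$. The test thus rejects whenever $\sup Z>u'$. By (G1), $n_{u'}\asymp n_u$, so $n_{u'}\Psi(u')\ge e^{cu^2}\alpha_N$. The bounds in Theorem \ref{thm:comparison}(a) at level $u'$ finish the proof.
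\end{proof}

\section{Discussion}

For the fields considered here, the failure of the functional delta method at high levels has two separate causes. One lies in the margins and can be removed point by point. The other is a change in the dependence structure. It appears at $u\asymp\sqrt N$ for Cohen's $d$, and at $u\asymp N^{1/(2k-2)}$ for an influence function of degree $k\ge3$. For the kurtosis of a field with $\chi_1^2$ margins this is $N^{1/14}$.

In terms of sample size, \eqref{eq:thresholds} reads $N>9u^4/32$ for skewness and $N>128u^6/2187$ for kurtosis. At $u=3$ these bounds are about $23$ and $43$. At $u=5$, a typical whole-brain threshold, they are about $176$ and $914$. They are asymptotic constants and not finite-sample guarantees, but they indicate that good behavior on an interval need not carry over to an image. Beyond the threshold one can use exact margins with the covariance of Theorem \ref{thm:main}, or calibrate by random rotations of the residuals \citep{Langsrud}.

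Several cases are not covered. We do not treat the critical window $q\to q_k$, the lower tail of kurtosis for $u\gg N^{1/6}$, or a varying effect size when $u^2\asymp N$. Our data-driven threshold uses the kinematic formula, and we have not analyzed the multiplier bootstrap at high levels. Finally, normalization requires a model for the pointwise distribution of the data.

\appendix
\section{Auxiliary Lemma}

\begin{lemma}\label{lem:tails}
Let $x\to\infty$ with $\limsup x/u_k^*<1$. For a Gaussian sample, and $k=3$ and $k=4$ respectively,
\[
\Prb\big(\pm\sqrt{N/6}\,g_1>x\big)\sim\Psi(x)\,e^{3x^4/(2N)},\qquad\Prb\big(\pm\sqrt{N/24}\,g_2>x\big)\sim\Psi(x)\,e^{\pm\sqrt6\,x^3/\sqrt N}.
\]
\end{lemma}
\begin{proof}
Let $T$ be the signed statistic, so that $\psi=\pm H_k$. By symmetry we take the plus sign when $k=3$. Apply Lemma \ref{lem:structure} with $u=x$, for which $\lambda=0$. At a cost of $o(\Psi(x))$ we may restrict to $\cK$ and to $\max_i|y_i|\le M=\max\{\gamma x,\log(N/x^2)\}$.

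Put $t=x/\sqrt N$. Under $Q$, let the $y_i$ be independent with density proportional to $e^{t\psi(y)-y^2/2}\one\{|y|\le M\}$. For small $\gamma$ the quantity $tM^{k-2}$ is small, so this density is at most $Ce^{-y^2/4}$. Also $e^{-M^2/4}$ is smaller than any power of $1/N$. We may therefore expand the normalizing constant and the moments of $Q$ in $t$. Put $U_0=\sqrt N\langle a,h\rangle-x$, and let $\kappa_3,\kappa_4$ be the cumulants of $\psi$ under the normal law. Then
\begin{equation}\label{eq:tilt}
\Prb(T>x)=\exp\Big\{-\frac{x^2}2+\frac{\kappa_3x^3}{6\sqrt N}+\frac{\kappa_4x^4}{24N}+o(1)\Big\}\,\E_Q\big[e^{-xU_0};\,T>x,\ \cK\big]+o(\Psi(x)).
\end{equation}
For skewness $\kappa_3=0$ and $\kappa_4=90$. For kurtosis $\kappa_3=\pm6\sqrt6$ and $x^4/N\to0$.

Let $U_j=\sqrt N\bar h_j$ for $j=1,2$. Put $v=3x^2/(2\sqrt N)$ for skewness and $v=0$ for kurtosis; in both cases $v$ is bounded. Since $\E[(y_1^2-1)H_3(y_1)^2]=6$, the pair $(U_0,U_2)$ has $Q$-mean $(0,2v)+o(1)$ and covariance $\operatorname{diag}(1,2)+o(1)$.

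On $\cK\cap\{T>x\}$, formula \eqref{eq:g} gives $-xU_0\le C(|U_1|+|U_2|)$. Hence the integrand in \eqref{eq:tilt} has a bounded second moment, and events of $Q$-probability $O(x^{-4})$ contribute $o(1/x)$. By the inequalities of Bernstein and Rosenthal, outside such an event $\cK$ holds, $|U_1|,|U_2|\le(\log x)^{2/3}$ and $|U_0|\le x^{1/10}$. There \eqref{eq:g} gives
\[
T-x=U'+o(1/x),\qquad U'=U_0-vU_2/x .
\]
Up to $o(1/x)$, the expectation in \eqref{eq:tilt} therefore lies between the two values
\[
\E_Q\big[e^{-vU_2}e^{-xU'};\ U'>\pm o(1/x),\ |U_2|\le(\log x)^{2/3}\big].
\]
The integrand is a product of a function of $U'$ and a function of $U_2$, with total variations $O(1)$ and $x^{o(1)}$. By the bivariate Berry--Esseen theorem \citep{BR}, the distribution function of $(U',U_2)$ is within $O(N^{-1/2})$ of the normal one with the same mean and covariance. Using that normal law thus costs $x^{o(1)}N^{-1/2}=o(1/x)$. The expectation is consequently
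\[
\frac{1+o(1)}{x\sqrt{2\pi}}\,e^{-2v^2+v^2}.
\]
For kurtosis this is the claim. For skewness it remains to note that $90/24-9/4=3/2$.
\end{proof}

\end{document}
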